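\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\om}[2]{\langle\omega_{#1}|#2\rangle}

\title{Successive randomized compression on long chains:\\ A sharp locality threshold for the Khatri--Rao sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive randomized compression (SRC) compresses an MPO--MPS product by probing it with random product states. Such probes are exponentially inefficient in the worst case, yet SRC is accurate in experiments on a hundred sites. This paper shows that its accuracy on long chains is governed by the locality of the entanglement at each bond. Suppose this entanglement is created by an operator whose tails decay at rate $\kappa$. Then SRC turns an optimal truncation error $\tau$ into an error $\tau^{1-\ks/\kappa-o(1)}$, with constants independent of the length of the chain. The critical rate $\ks$ is explicit, the exponent is sharp, and for $\kappa<\ks$ the algorithm can lose the state entirely. For real and imaginary time evolution under finite-range Hamiltonians, the exponent is arbitrarily close to one.
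\end{abstract}

\section{Introduction}

Applying a matrix product operator (MPO) $H$ to a matrix product state (MPS) $\psi$ and compressing the result is a basic step in tensor network computations. Cama\~no, Epperly, and Tropp \cite{SRC} introduced a fast method for this step, \emph{successive randomized compression} (SRC). It contracts $\phi=H\psi$ with $p$ random product states and uses the results to build an MPS $\eta$ of bond dimension $p$. They prove that $\eta=\phi$ when exact compression is possible. On chains of $n\approx100$ sites, they also observe that the approximation error is close to that of deterministic truncation.

Existing theory does not account for this observation. The typical overlap of a random product state with a fixed product state is exponentially smaller than its root mean square. For this reason, constant-factor guarantees for these probes require $p$ to grow exponentially with $n$ \cite{CEMT25}. The known remedies replace product states by more expensive probes \cite{CDF26,BKO26}. We ask about the original algorithm.

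\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Long-chain accuracy problem.} For which states $\phi$ does the error of SRC at each bond stay close to the optimal truncation error as $n\to\infty$? How close does it stay?}}
\end{center}

We call a state \emph{local at rate $\kappa$} if, at every bond, it is obtained from a state that factorizes across the bond by an invertible operator whose terms of range $\ell$ have size $O(e^{-\kappa\ell})$. For these states, the answer has three parts.
\begin{itemize}
\item \textbf{A length-independent guarantee.} Above a critical rate $\ks$, SRC with any fixed oversampling ratio makes an error of order $\tau^{\theta}$ per bond. Here $\tau$ is the optimal error and $\theta$ is any exponent below $1-\ks/\kappa$ (Theorem~\ref{thm:upper}).
\item \textbf{A sharp threshold.} No larger exponent is valid. Below $\ks$, SRC can have relative error close to one on a state that is exponentially close to a product state (Theorem~\ref{thm:lower}). For qubits, $\ks=\frac12\log2$ with real probes and $\ks=\frac12(1-\log2)$ with complex probes.
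\item \textbf{Near-optimality for time evolution.} Injective MPSs are local at every rate, and so are their evolutions for any finite real or imaginary time. For them, the error per bond is $O(\tau^{1-\varepsilon})$ for every $\varepsilon>0$ (Corollary~\ref{cor:time}).
\end{itemize}
The explanation is that SRC uses only the \emph{directions} of the sketched vectors. On a local state, distant sites contribute an exponentially fluctuating scalar to each vector, and the algorithm discards this scalar.

\subsection{Outline for paper}
Section~\ref{sec:background} reviews SRC and defines $\ks$. Section~\ref{sec:main} states the two main theorems, Section~\ref{sec:prior} compares them with earlier analyses, and Section~\ref{sec:time} treats time evolution. The appendices contain the remaining proofs.

\subsection{Notation}
The chain has $n$ sites of dimension $d\ge2$, and bond $j$ joins sites $j$ and $j+1$. We write $\norm\cdot$ for the Euclidean norm of a state and the spectral norm of an operator. An operator on some of the sites is identified with its extension by the identity. The number $\tau_j(r)$ is the distance from $\phi$ to the states of Schmidt rank at most $r$ across bond $j$. Logarithms are natural, and arithmetic is exact.

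\section{Background}\label{sec:background}

\subsection{The SRC algorithm}
A \emph{probe} is a list $\omega_1,\dots,\omega_{n-1}$ of independent standard Gaussian vectors in $\F^d$, where $\F=\mathbb R$ or $\C$. The state $\phi$ may be complex in either case. We write $\om{a:b}{v}$ for the contraction of $v$ with $\omega_a\otimes\dots\otimes\omega_b$ on sites $a,\dots,b$.

SRC draws $p$ independent probes, which form the columns of a Khatri--Rao product. At bond $j$, they give $p$ independent copies $y^{(j)}_1,\dots,y^{(j)}_p$ of the vector $\om{1:j}{\phi}$, which lives on the sites to the right of $j$. The algorithm constructs nested orthogonal projectors $T_j$ on these sites. Starting from $T_n=\Id$, for $j=n-1,\dots,1$ it lets $T_j$ project onto
\[
\operatorname{span}\{T_{j+1}y_1^{(j)},\dots,T_{j+1}y_p^{(j)}\},
\]
and it returns $\eta=T_1\phi$. If these vectors are dependent, a QR factorization may enlarge the span within the range of $T_{j+1}$. Our results allow this. See \cite[Alg.~1]{SRC} for the implementation.

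Let $P_j$ be the orthogonal projector onto the span of $y^{(j)}_1,\dots,y^{(j)}_p$, and put $e_j=\norm{(\Id-P_j)\phi}$. If $\phi$ has Schmidt rank at most $p$ across bond $j$, then $e_j=0$ almost surely \cite[Thm.~2]{SRC}. The next fact is standard in randomized tensor train rounding; compare \cite[Thm.~3.13]{CDF26}.

\begin{lemma}[Reduction to one bond]\label{lem:reduce}
We have $\max_j\norm{(\Id-T_j)\phi}^2\le\norm{\phi-\eta}^2\le\sum_{j=1}^{n-1}e_j^2$.
\end{lemma}
\begin{proof}
The state $\eta$ lies in the range of every $T_j$, which gives the first inequality. The projectors $T_{j+1}-T_j$ are mutually orthogonal and sum to $\Id-T_1$. Each annihilates the vectors $y^{(j)}_t$, so
$\norm{(T_{j+1}-T_j)\phi}=\norm{(T_{j+1}-T_j)(\Id-P_j)\phi}\le e_j$.
\end{proof}

The benchmark is deterministic truncation to bond dimension $r$, whose squared error is at most $\sum_j\tau_j(r)^2$ \cite{Ose11}.

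\subsection{The critical rate}
Rescaling a probe changes none of the projectors. From now on, we therefore take each $\omega_i$ uniform on the sphere of radius $\sqrt d$ in $\F^d$, so that $\E\,\omega_i\omega_i^\dagger=\Id$. Let $B$ be the squared modulus of one coordinate of $\omega_i$. Put $\nu=1$ for $\F=\mathbb R$ and $\nu=2$ for $\F=\C$. Then $B/d$ has the $\mathrm{Beta}(\nu/2,\nu(d-1)/2)$ distribution. Define
\begin{equation}\label{eq:ks}
\ks=-\tfrac12\,\E\log B=\tfrac12\left[\digamma(\nu d/2)-\digamma(\nu/2)-\log d\right]>0,
\end{equation}
where $\digamma$ is the digamma function. The overlap of a probe with a product state in $(\F^d)^{\otimes m}$ has mean square one, but its typical size is $e^{-\ks m+o(m)}$. Table~\ref{tab:ks} lists some values.

\begin{table}[h]\centering
\caption{The critical rate $\ks$.}\label{tab:ks}
\begin{tabular}{lccc}\toprule
Probes & $d=2$ & $d=4$ & $d\to\infty$\\\midrule
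Real & $0.347$ & $0.500$ & $0.635$\\
Complex & $0.153$ & $0.224$ & $0.289$\\\bottomrule
\end{tabular}
\end{table}

\section{Accuracy on long chains}\label{sec:main}

\subsection{Local states}
Fix a bond $k$. Let $\mathcal I_k$ consist of the empty set and all intervals of sites that contain both $k$ and $k+1$. For an operator $O$, define
\[
\norm O_{k,\kappa}=\min\Big\{\sum_{I\in\mathcal I_k}e^{\kappa|I|}\norm{O_I}\;:\;O=\sum_{I\in\mathcal I_k}O_I,\ \ O_I\text{ acts only on }I\Big\}.
\]
This norm dominates the spectral norm. It is submultiplicative, because $\mathcal I_k$ is closed under unions.

\begin{definition}
A nonzero state $\phi$ is \emph{$(K,\kappa)$-local} if, for every bond $k$, it can be written as
\[
\phi=O(\lambda\otimes\rho)\qquad\text{with}\qquad\norm O_{k,\kappa}\le K,\quad\norm{O^{-1}}_{k,\kappa}\le K,
\]
where $\lambda$ is a state of sites $1,\dots,k$ and $\rho$ is a state of sites $k+1,\dots,n$.
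\end{definition}

The factors $O,\lambda,\rho$ depend on $k$. They are used only in the analysis, and the algorithm needs no knowledge of $K$ or $\kappa$. Factorizations of this kind go back to Araki \cite{Ara69} for Gibbs states and to Osborne \cite{Osb06} for real time evolution.

\subsection{The error bound}

\begin{theorem}[SRC on local states: Upper bound]\label{thm:upper}
Fix $\kappa>\ks$, an exponent $0<\theta<1-\ks/\kappa$, and an oversampling ratio $\gamma>0$. There is a constant $C=C(d,\F,\kappa,\theta,\gamma)$ with the following property. Let $\phi$ be a $(K,\kappa)$-local unit vector on any number $n$ of sites, let $r\ge1$, and run SRC with $p\ge(1+\gamma)r$ probes. With probability at least $1-ne^{-p}$,
\begin{equation}\label{eq:main}
\norm{\phi-\eta}^2\le C\,rK^{16}\sum_{j=1}^{n-1}\tau_j(r)^{2\theta}.
\end{equation}
Moreover, $\E\norm{\phi-\eta}^2\le\sum_{j=1}^{n-1}\big(CrK^{16}\tau_j(r)^{2\theta}+e^{-p}\big)$.
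\end{theorem}

The expected squared error per bond is thus bounded independently of $n$. The theorem covers the $50\%$ oversampling recommended in \cite{SRC}. It involves neither the MPO bond dimension nor the MPS bond dimension.

The proof, in Appendix~\ref{app:upper}, has three steps.
\begin{enumerate}
\item Factor $\phi$ at a bond $\ell$ sites to the left of bond $j$. Up to an error $e^{-\kappa\ell}$, the operator $O$ does not reach across bond $j$.
\item Divide each sketched vector by the norm of the contraction of $\lambda$ with the distant part of its probe. A term of $O$ that extends $a$ sites to the left is amplified by at most about $e^{\ks a}$ under this normalization. When $\kappa>\ks$, these terms remain summable.
\item What is left behaves like a Khatri--Rao sketch on about $\ell$ sites, which loses a factor $e^{\ks\ell}$. The error is then about $e^{\ks\ell}(\tau+e^{-\kappa\ell})$, and we choose $e^{-\kappa\ell}\approx\tau$.
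\end{enumerate}

\subsection{Sharpness}

\begin{theorem}[SRC on local states: Lower bound]\label{thm:lower}
Fix $0<\kappa_0<\ks$. There are $c,C>0$ such that the following holds for all large $n$, all $1\le p\le e^{cn}$, and all $0<\delta\le1$. There is an MPO $H$ of bond dimension at most $Cp$ for which $\phi=H|0\cdots0\rangle$ has these properties.
\begin{itemize}
\item \textbf{Nearly a product state.} We have $\norm{\phi-|0\cdots0\rangle}=\delta$ and $\norm\phi^2=1+\delta^2$.
\item \textbf{Local.} The state $\phi$ is $(1+\delta e^{\kappa n},\kappa)$-local for every $\kappa>0$.
\item \textbf{Poorly compressed.} With probability at least $1-e^{-cn}$, SRC with $p$ probes has error
\[
\norm{\phi-\eta}\ge\frac{R}{\sqrt{1+R^2}},\qquad R=\delta e^{\kappa_0n}.
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Take $\delta=e^{-\kappa n}$, so that $\phi$ is $(2,\kappa)$-local and $\tau_j(1)\le\delta$ at every bond. If $\kappa\ge\ks$, the error is at least $\delta^{1-\kappa_0/\kappa}/\sqrt2$, and $\kappa_0$ can be arbitrarily close to $\ks$. Hence \eqref{eq:main} fails for every $\theta>1-\ks/\kappa$. If $\kappa<\ks$, choose $\kappa_0>\kappa$. Then the relative error tends to one, even with $e^{cn}$ probes.

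Together, the theorems determine the worst-case error exponent of SRC on states that are local at rate $\kappa$. It is
\[
\max\{0,\ 1-\ks/\kappa\}.
\]
The experiments in \cite{SRC} use real probes. For qubits, complex probes raise the critical length $1/\ks$ from $2.9$ sites to $6.5$ sites.

\subsection{Extension: Blocking sites}
A state below the threshold can be moved above it. Merge each group of $b$ consecutive sites into one site of dimension $d^b$. An interval $I$ meets at most $|I|/b+2$ groups, so a $(K,\kappa)$-local state becomes $(Ke^{2b\kappa},b\kappa)$-local. The critical rate stays bounded: since $\digamma(x)<\log x$, it never exceeds its limit as $d\to\infty$.

Thus, for \emph{any} $\kappa>0$ and $b>0.29/\kappa$, SRC with complex probes on the blocked chain satisfies Theorem~\ref{thm:upper} for every $0<\theta<1-0.29/(b\kappa)$. The block size does not depend on $n$.

\subsection{Limitation: Sums of operators and repeated compression}
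Theorem~\ref{thm:upper} concerns one compression of one local state. We do not prove that truncation preserves locality, so the theorem does not control an entire time-stepping simulation. Our examples include exponentials of finite-range Hamiltonians and Trotter circuits. They do not include the Krylov vectors or the power-law interactions in the time evolution experiment of \cite{SRC}. The constants have not been optimized.

\section{Existing analyses}\label{sec:prior}

\subsection{Khatri--Rao sketches}
Cama\~no, Epperly, Meyer, and Tropp \cite{CEMT25} obtain constant-factor low-rank approximation guarantees from $O(C^nr)$ probes, where $C>1$ depends on the distribution. Related embedding bounds appear in \cite{SVB25,BM26}, and \cite{ABG25} uses these sketches for tensor train rounding. Meyer, Swartworth, and Woodruff \cite{MSW25} prove exponential lower bounds for algorithms that access a matrix through product vectors. The near-orthogonality of product vectors that drives their bounds also drives Theorem~\ref{thm:lower}.

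\subsection{Tensor train sketches}
The closest earlier work is by Cazeaux, Dupuy, and Figueroa Justiniano \cite{CDF26}. They prove quasi-optimality of randomized rounding on all inputs, using stacks of random MPSs of bond dimension proportional to $n$. See \cite{BKO26,CEMT26} for other uses of tensor network probes.

They also give an input-dependent bound, in terms of an entanglement measure of the dominant singular subspace, which explains why highly entangled subspaces are easy to sketch. That measure takes its worst value whenever the subspace contains a product vector. It therefore gives no improvement for the simplest local states.

\subsection{Comparison}
These analyses ask the sketch to preserve norms, at least from below. With few product probes, this fails already for a product state. Our proof instead normalizes each probe separately, in a way that depends on the input. Following only the direction of a random product is a standard device in the study of quantum trajectories \cite{BFPP19}.

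Table~\ref{tab:compare} summarizes the comparison. To our knowledge, Theorem~\ref{thm:upper} is the first approximation guarantee for unmodified SRC whose sample size and loss per bond do not grow with $n$. Theorem~\ref{thm:lower} shows that its restriction on the input and its loss in the exponent are both needed.

\begin{table}[h]\centering
\caption{Guarantees at one bond with optimal rank-$r$ error $\tau$, at constant failure probability. The last row suppresses the factor $\sqrt r\,K^8$.}\label{tab:compare}
\begin{tabular}{lllll}\toprule
Analysis & Probe bond dimension & Sketch size & Inputs & Error\\\midrule
\cite{SRC} & $1$ & $r$ & $\tau=0$ & $0$\\
\cite{CEMT25} & $1$ & $O(C^nr)$ & all & $O(\tau)$\\
\cite{CDF26} & $O(n)$ & $O(nr)$ & all & $O(\tau)$\\
Theorem~\ref{thm:upper} & $1$ & $(1+\gamma)r$ & local, $\kappa>\ks$ & $O(\tau^\theta)$\\\bottomrule
\end{tabular}
\end{table}

\section{Application: Real and imaginary time evolution}\label{sec:time}

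Consider an MPS with bond dimension $\chi$ and arbitrary boundary vectors, on $n\ge2L$ sites. Call it \emph{$(L,\Lambda)$-injective} if each block of $L$ consecutive tensors defines an injective map $\C^\chi\otimes\C^\chi\to(\C^d)^{\otimes L}$ with condition number at most $\Lambda$. A translation-invariant injective MPS \cite{PVWC07} has this property with $L$ and $\Lambda$ independent of $n$. A \emph{Hamiltonian of range $q$} is a sum $G=\sum_mh_m$, where $h_m$ acts on sites $m,\dots,m+q$ and $\norm{h_m}\le1$.

\begin{proposition}[Examples of local states]\label{prop:examples}
Let $\kappa>0$.
\begin{enumerate}
\item[(a)] A product state is $(1,\kappa)$-local. A nonzero $(L,\Lambda)$-injective MPS is $(\Lambda^2e^{2\kappa L},\kappa)$-local.
\item[(b)] A layer of unitary gates on disjoint pairs of neighboring sites maps $(K,\kappa)$-local states to $(e^{4\kappa}K,\kappa)$-local states.
\item[(c)] Let $G$ have range $q$, and let $z\in\C$. Then $e^{zG}$ maps $(K,\kappa+2|z|)$-local states to $(MK,\kappa)$-local states, where $M$ depends only on $\kappa$, $q$, and $|z|$.
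\end{enumerate}
\end{proposition}

These states are local at every rate, so Theorem~\ref{thm:upper} applies with $\theta$ close to one. The factor $r$ can also be absorbed.

\begin{corollary}[SRC for time evolution]\label{cor:time}
Let $\psi$ be a product state or an $(L,\Lambda)$-injective MPS. Let $H$ be either $e^{zG}$, with $G$ of range $q$ and $z\in\C$, or a nearest-neighbor unitary circuit of depth $T$. Put $\phi=H\psi/\norm{H\psi}$, and fix $\gamma>0$ and $0<\varepsilon<1$. For every $r\ge1$ and $p\ge(1+\gamma)r$, with probability at least $1-ne^{-p}$,
\[
\norm{\phi-\eta}^2\le C\sum_{j=1}^{n-1}\tau_j(r)^{2-\varepsilon}.
\]
The constant $C$ depends only on $d,\F,\varepsilon,\gamma$ and the relevant parameters among $L,\Lambda,q,|z|,T$.
\end{corollary}

Apart from $C$ and $\varepsilon$, this is the bound for deterministic truncation. No smallness of $z$ is required. The corollary also covers thermal states at every positive temperature, because the vectorization of $e^{-\beta G/2}$ is the imaginary time evolution of a product state on sites of dimension $d^2$. Both results are proved in Appendix~\ref{app:examples}.

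\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Two lemmas}

\begin{lemma}[Contraction with a probe]\label{lem:probe}
For every $\kappa_1>\ks$, there is $s>0$ with the following property. For all $m$, all $t>0$, and every nonzero $v\in(\C^d)^{\otimes m}\otimes\C^N$,
\[
\E\norm{\om{1:m}{v}}^2=\norm v^2,\qquad
\Pr\big\{\norm{\om{1:m}{v}}<t\,e^{-\kappa_1m}\norm v\big\}\le t^{2s}.
\]
\end{lemma}
\begin{proof}
The identity follows from $\E\,\omega_i\omega_i^\dagger=\Id$. The function $s\mapsto\log\E B^{-s}$ is finite near $0$, vanishes at $0$, and has derivative $2\ks$ there. Choose $s>0$ with $\E B^{-s}\le e^{2s\kappa_1}$.

We have $\norm{\om{1}{v}}^2/\norm v^2=\omega_1^\dagger\sigma\omega_1$, where $\sigma$ is the reduced density matrix of the first site. If $\F=\mathbb R$, we may replace $\sigma$ by its real part, which is also a density matrix. Diagonalizing $\sigma$ expresses this ratio as a convex combination of variables distributed like $B$. By convexity, its moment of order $-s$ is at most $e^{2s\kappa_1}$. Conditioning on one site at a time gives
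\[
\E\big(\norm{\om{1:m}{v}}/\norm v\big)^{-2s}\le e^{2s\kappa_1m},
\]
and Markov's inequality completes the proof.
\end{proof}

The second lemma is a small-ball estimate in the spirit of \cite{KM15}. To allow any oversampling ratio, we use the volume sampling identity of \cite{DRVW06}.

\begin{lemma}[Smallest singular value]\label{lem:smin}
For every $\gamma>0$, there is $\beta_0\in(0,1)$ with the following property. Let $X\in\C^{p\times r}$, where $p\ge(1+\gamma)r$, have independent rows $x_t$. Suppose that $\Pr\{|x_t\xi|<\alpha\}\le\beta_0$ for every $t$ and every unit vector $\xi\in\C^r$. Then, with probability at least $1-e^{-p}$,
\[
\sigma_{\min}(X)^2\ge\frac{\gamma}{2(1+\gamma)}\cdot\frac{p\,\alpha^2}{r}.
\]
\end{lemma}
\begin{proof}
For each set $S$ of $r-1$ row indices, choose a unit vector $\xi_S$ annihilated by the rows $X_S$, as a measurable function of those rows. We claim that
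\begin{equation}\label{eq:volume}
\norm{X\xi_S}^2\le r\,\sigma_{\min}(X)^2\qquad\text{for some }S.
\end{equation}
If $X$ has rank less than $r$, take $S$ to span its row space. Otherwise, put $V_S=\det(X_SX_S^\dagger)$. For $t\notin S$, the Gram determinant of the rows in $S\cup\{t\}$ is $V_S|x_t\xi_S|^2$. The Cauchy--Binet formula gives
\[
\sum_SV_S\norm{X\xi_S}^2=r\det(X^\dagger X),\qquad
\sum_SV_S=\det(X^\dagger X)\operatorname{tr}\big[(X^\dagger X)^{-1}\big]\ge\frac{\det(X^\dagger X)}{\sigma_{\min}(X)^2}.
\]
Averaging proves \eqref{eq:volume}.

For fixed $S$, the other $m=p-r+1\ge\gamma p/(1+\gamma)$ rows are independent of $\xi_S$. The probability that at least half of them have $|x_t\xi_S|<\alpha$ is at most $2^m\beta_0^{m/2}$. Hence $\norm{X\xi_S}^2\ge m\alpha^2/2$ for all $S$, except with probability $4^p\beta_0^{\gamma p/(2+2\gamma)}$. This is at most $e^{-p}$ when $\beta_0$ is small enough.
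\end{proof}

\subsection{Setup}
Fix a bond $j$, and write $\tau=\tau_j(r)\le1$. We will show that
\begin{equation}\label{eq:goal}
\Pr\big\{e_j\le C\sqrt r\,K^8\tau^\theta\big\}\ge1-e^{-p}.
\end{equation}
Both claims of the theorem then follow from Lemma~\ref{lem:reduce} and the bound $e_j\le1$. If $\tau=0$, then $e_j=0$ almost surely, so assume $\tau>0$. Throughout, $C$ denotes constants that depend only on $d,\F,\kappa,\theta,\gamma$. Note that $K\ge1$.

Put $\kappa_1=(1-\theta)\kappa$, which lies in $(\ks,\kappa)$. Take $s$ from Lemma~\ref{lem:probe} and $\beta_0$ from Lemma~\ref{lem:smin}, and set $\beta=\beta_0/8$. Choose $A\ge1$ such that
\begin{equation}\label{eq:A}
A^{-2s}\sum_{m\ge1}e^{-2s(\kappa-\kappa_1)m}\le\beta .
\end{equation}
Define a buffer length, a window length, and a threshold by
\[
\ell_0=\Big\lceil\frac1\kappa\log\frac{4AK^2}{\beta}\Big\rceil,\qquad
\ell=\ell_0+\Big\lceil\frac1\kappa\log\frac1\tau\Big\rceil,\qquad
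\alpha=\frac{\beta^{1/(2s)}}{4K}\,e^{-\kappa_1(\ell+\ell_0)} .
\]
These choices give
\begin{equation}\label{eq:choices}
\frac A\beta Ke^{-\kappa\ell_0}\le\frac1{4K},\qquad K^2e^{-\kappa\ell}\le\tau,\qquad\frac1\alpha\le CK^5\tau^{\theta-1}.
\end{equation}
We assume for now that $j>\ell+\ell_0$. The remaining bonds are treated at the end.

\subsection{Step 1: Factoring the state}
Put $k=j-\ell$ and $i=k-\ell_0\ge1$. Write $\phi=O(\lambda\otimes\rho)$ at bond $k$, with $\norm\lambda=1$. Then $\norm\rho\le K$. Expand $O=\sum_IO_I$ with $\sum_Ie^{\kappa|I|}\norm{O_I}\le K$. Let $a_I$ and $b_I$ count the sites of $I$ to the left and to the right of bond $k$. Group the terms as
\[
O_1=\sum_{a_I\le\ell_0,\ b_I\le\ell}O_I,\qquad O_2=\sum_{a_I>\ell_0,\ b_I\le\ell}O_I,\qquad O_3=\sum_{b_I>\ell}O_I,\qquad O^\circ=O_1+O_2 .
\]
The operator $O_1$ acts only on sites $i+1,\dots,j$, and $O^\circ$ acts only on sites $1,\dots,j$. Each differs from $O$ by at most $Ke^{-\kappa\ell_0}\le1/(4K)$. Since $\norm{O^{-1}}\le K$, we obtain
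\begin{equation}\label{eq:invertible}
\sigma_{\min}(O_1)\ge\frac1{2K},\qquad\sigma_{\min}(O^\circ)\ge\frac1{2K}.
\end{equation}
Also, $\norm{O_3(\lambda\otimes\rho)}\le K^2e^{-\kappa\ell}\le\tau$.

It follows that $O^\circ(\lambda\otimes\rho)$ is within $2\tau$ of a state of Schmidt rank at most $r$ across bond $j$. Applying $(O^\circ)^{-1}$ preserves this rank, so $\lambda\otimes\rho$ is within $4K\tau$ of such a state. The states $\lambda\otimes\rho$ and $\rho$ have the same Schmidt values across bond $j$. Truncating the Schmidt decomposition of $\rho$ therefore gives
\[
\rho=\rho_{\rm h}+\rho_{\rm t},\qquad\rho_{\rm h}=\sum_{m=1}^{r'}u_m\otimes v_m,\qquad\norm{\rho_{\rm t}}\le4K\tau,
\]
where $1\le r'\le r$. The $u_m$ are orthonormal vectors on sites $k+1,\dots,j$, and the Schmidt values are absorbed in the $v_m$. Thus
\begin{equation}\label{eq:split}
\phi=O^\circ(\lambda\otimes\rho_{\rm h})+\phi_{\rm e},\qquad
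\phi_{\rm e}=O^\circ(\lambda\otimes\rho_{\rm t})+O_3(\lambda\otimes\rho),\qquad\norm{\phi_{\rm e}}\le5K^2\tau .
\end{equation}

\subsection{Step 2: Normalizing the distant sites}
Consider one probe. For $0\le m\le i$, put $\lambda_m=\om{1:m}{\lambda}$ and $N_m=\norm{\lambda_m}$, with $\lambda_0=\lambda$. These norms are positive almost surely.

\begin{lemma}\label{lem:far}
Fix a subfamily $\mathcal J\subseteq\mathcal I_k$ and a vector $w$ on the sites to the right of $k$. With probability at least $1-2\beta$,
\[
\frac1{N_i}\Big\|\sum_{I\in\mathcal J}\om{1:i}{O_I(\lambda\otimes w)}\Big\|\le\frac A\beta\,\norm w\sum_{I\in\mathcal J}e^{\kappa(a_I-\ell_0)_+}\norm{O_I}.
\]
\end{lemma}
\begin{proof}
For $m<i$, condition on $\omega_1,\dots,\omega_m$ and apply Lemma~\ref{lem:probe} to $\lambda_m$, with $t=A^{-1}e^{-(\kappa-\kappa_1)(i-m)}$. By \eqref{eq:A} and a union bound, with probability at least $1-\beta$,
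\begin{equation}\label{eq:norms}
N_m\le Ae^{\kappa(i-m)}N_i\qquad\text{for all }0\le m\le i.
\end{equation}

For $I\in\mathcal J$, put $m=m_I=i-(a_I-\ell_0)_+$. The operator $O_I$ acts trivially on sites $1,\dots,m$, so
\[
f_I:=\om{1:i}{O_I(\lambda\otimes w)}=\om{m+1:i}{O_I(\lambda_m\otimes w)} .
\]
Given $\omega_1,\dots,\omega_m$, the mean square of $\norm{f_I}$ is at most $\norm{O_I}^2N_m^2\norm w^2$. Hence $\E[\norm{f_I}/N_{m_I}]\le\norm{O_I}\norm w$. By Markov's inequality, with probability at least $1-\beta$,
\[
\sum_{I\in\mathcal J}e^{\kappa(i-m_I)}\frac{\norm{f_I}}{N_{m_I}}\le\frac{\norm w}\beta\sum_{I\in\mathcal J}e^{\kappa(i-m_I)}\norm{O_I}.
\]
Combine this with \eqref{eq:norms} and the triangle inequality.
\end{proof}

For vectors $w$ on sites $k+1,\dots,j$, define the random linear functional
\[
g(w)=N_i^{-1}\om{1:j}{O^\circ(\lambda\otimes w)} .
\]
By \eqref{eq:split}, the normalized sketched vector is
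\begin{equation}\label{eq:row}
N_i^{-1}\om{1:j}{\phi}=\sum_{m=1}^{r'}g(u_m)\,v_m+\zeta,\qquad\zeta=N_i^{-1}\om{1:j}{\phi_{\rm e}} .
\end{equation}

\emph{Lower bound for $g$.} Fix a unit vector $w$. The operator $O_1$ acts trivially on sites $1,\dots,i$, so \eqref{eq:invertible} gives
\[
\norm{\om{1:i}{O_1(\lambda\otimes w)}}=\norm{O_1(\lambda_i\otimes w)}\ge\frac{N_i}{2K}.
\]
For the terms of $O_2$, the sum in Lemma~\ref{lem:far} is at most $Ke^{-\kappa\ell_0}$. By \eqref{eq:choices}, their contribution has norm at most $N_i/(4K)$ with probability at least $1-2\beta$. On this event, $\norm{\om{1:i}{O^\circ(\lambda\otimes w)}}\ge N_i/(4K)$. Now apply Lemma~\ref{lem:probe} to the remaining $\ell+\ell_0$ sites, with $t=\beta^{1/(2s)}$. We obtain
\begin{equation}\label{eq:g}
\Pr\{|g(w)|<\alpha\}\le3\beta .
\end{equation}

\emph{Upper bound for $\zeta$.} The sum in Lemma~\ref{lem:far} is at most $K$ for the terms of $O^\circ$, and at most $Ke^{-\kappa\ell}$ for the terms of $O_3$. Apply the lemma to the two parts of $\phi_{\rm e}$. With probability at least $1-4\beta$, we have $\norm{\om{1:i}{\phi_{\rm e}}}\le(A/\beta)\,5K^2\tau N_i$. The remaining sites preserve the mean square norm, so Markov's inequality gives
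\begin{equation}\label{eq:zeta}
\Pr\{\norm\zeta>Z\}\le5\beta,\qquad Z=5A\beta^{-3/2}K^2\tau .
\end{equation}

\subsection{Step 3: Combining the probes}
Call a probe \emph{good} if $\norm\zeta\le Z$. Form matrices $Y$, $X$, and $W$ with one row for each of the $p$ probes. For a good probe, the rows are the left side of \eqref{eq:row}, the vector $(g(u_1),\dots,g(u_{r'}))$, and $\zeta$, respectively. For any other probe, all three rows are zero. If $V$ is the matrix with rows $v_m$, then
\[
Y=XV+W,\qquad\norm W_{\rm F}\le\sqrt p\,Z .
\]
Every row of $Y$ is a scalar multiple of a sketched vector, so it lies in the range of $P_j$.

The rows of $X$ are independent. For a unit vector $\xi$, apply \eqref{eq:g} to $w=\sum_m\xi_mu_m$. Together with \eqref{eq:zeta}, this gives $\Pr\{|x_t\xi|<\alpha\}\le8\beta=\beta_0$. By Lemma~\ref{lem:smin}, with probability at least $1-e^{-p}$, we have $\sigma_{\min}(X)\ge C^{-1}\alpha\sqrt{p/r}$.

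On this event, $V=X^+Y-X^+W$, where $X^+$ is the pseudoinverse. The rows of $X^+Y$ lie in the range of $P_j$, and the $u_m$ are orthonormal. Therefore,
\[
\norm{(\Id-P_j)\rho_{\rm h}}\le\norm{X^+W}_{\rm F}\le C\sqrt r\,Z/\alpha\le C\sqrt r\,K^7\tau^\theta .
\]
The operators $P_j$ and $O^\circ$ act on opposite sides of bond $j$, so they commute. By \eqref{eq:split},
\[
e_j\le K\norm{(\Id-P_j)\rho_{\rm h}}+5K^2\tau\le C\sqrt r\,K^8\tau^\theta .
\]
This proves \eqref{eq:goal} when $j>\ell+\ell_0$.

If $j\le\ell+\ell_0$, no factorization is needed. Let $\rho_{\rm h}=\sum_mu_m\otimes v_m$ be the rank-$r$ Schmidt truncation of $\phi$ itself, and put $g(w)=\om{1:j}{w}$ and $\zeta=\om{1:j}{\phi-\rho_{\rm h}}$. Then \eqref{eq:g} and \eqref{eq:zeta} follow directly from Lemma~\ref{lem:probe} and Markov's inequality. Step 3 applies with $N_i=1$ and $O^\circ=\Id$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

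We perturb a product state by a state whose overlap with a probe is typically close to its root mean square. Put $\varepsilon=(\ks-\kappa_0)/5$ and $L=\lceil4\log2/\varepsilon\rceil$. The constant $c$ will be chosen small, and $n$ is large.

\subsection{The construction}
On any block of sites, there is a unit vector $J$ such that
\begin{equation}\label{eq:J}
\E\,|\langle\omega|J\rangle|^{-1/2}\le2 .
\end{equation}
To see this, draw $J$ uniformly from the unit sphere of $\F^N$, where $N$ is the dimension of the block. The probe has norm $\sqrt N$. Multiplying $\langle\omega|J\rangle$ by an independent factor $\norm\Gamma/\sqrt N$, where $\Gamma$ is standard Gaussian in $\F^N$, gives a standard Gaussian scalar $g$. By Jensen's inequality, this factor has moment of order $-1/2$ at least one. Thus the average over $J$ of the left side of \eqref{eq:J} is at most $\E|g|^{-1/2}<2$.

Choose $b$ with $d^{b-1}\le p<d^b$, and set $Q=d^b-1\ge p$ and $j=n-b$. Partition the first $n-2b$ sites into blocks whose lengths lie in $[L,2L)$. Let $\mathbf J$ be the tensor product of vectors satisfying \eqref{eq:J} on these blocks. Define
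\[
\varphi=\mathbf J\otimes\frac1{\sqrt Q}\sum_{x\ne0}|x\rangle|x\rangle,\qquad H=\Id+\delta\,|\varphi\rangle\langle0\cdots0| ,
\]
where $x$ runs over the nonzero strings of length $b$. The two copies of $x$ lie on opposite sides of bond $j$.

The MPO $H$ has bond dimension at most $1+\max\{d^L,Q\}\le Cp$. The unit vector $\varphi$ is orthogonal to $|0\cdots0\rangle$, so $H^{-1}=\Id-\delta|\varphi\rangle\langle0\cdots0|$. Taking $O=H$ at every bond proves the first two claims about $\phi=|0\cdots0\rangle+\delta\varphi$.

\subsection{The sketch at bond $j$}
The sketched vectors have the form
\[
y_t=a_t|0\rangle+\delta f_tz_t,\qquad t=1,\dots,p.
\]
Here $a_t=\om{1:j}{0\cdots0}$, $f_t=\om{1:n-2b}{\mathbf J}$, and $z_t=Q^{-1/2}\sum_{x\ne0}\om{j-b+1:j}{x}\,|x\rangle$, all evaluated on probe $t$. We claim that each of the following estimates fails with probability at most $e^{-c'n}$, where $c'>0$ does not depend on $c$ once $c$ is small. Note that $b\le1+cn/\log d$.

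\begin{enumerate}
\item[(i)] $|a_t|\le e^{-(\ks-2\varepsilon)n}$. Indeed, $\log|a_t|$ is a sum of $j=n-b$ independent copies of $\frac12\log B$. These have mean $-\ks$ and are bounded above, so Chernoff's bound applies.
\item[(ii)] $|f_t|\ge e^{-\varepsilon n}$. There are at most $n/L$ blocks. By \eqref{eq:J} and Markov's inequality, the failure probability is at most $2^{n/L}e^{-\varepsilon n/2}\le e^{-\varepsilon n/4}$.
\item[(iii)] The distance from $z_t$ to the span of the other $z_{t'}$ is at least $\sqrt p\,e^{-\varepsilon n}$. Since $Q\ge p$, the other probes determine a unit vector in $\operatorname{span}\{|x\rangle:x\ne0\}$ that is orthogonal to those $z_{t'}$. The distance is therefore at least $Q^{-1/2}|\om{j-b+1:j}{u}|$ for a unit vector $u$ independent of probe $t$. For small $c$, we have $\sqrt{pQ}\,e^{2\ks b}\le e^{\varepsilon n/2}$. Lemma~\ref{lem:probe} with $\kappa_1=2\ks$ bounds the failure probability by $e^{-s\varepsilon n}$.
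\end{enumerate}

Take $c\le\min\{c'/3,\varepsilon\}$. By a union bound, all three estimates hold for all $t$ with probability at least $1-e^{-cn}$. Assume this event.

Let $\mathbf Z$ be the matrix with rows $z_t$. The quantity $\norm{\mathbf Z^+}_{\rm F}^2$ is the sum of the inverse squares of the distances in (iii), so $\sigma_{\min}(\mathbf Z)\ge e^{-\varepsilon n}$. Consider a combination $\sum_t\xi_ty_t$. Its component along $|0\rangle$ has norm at most $e^{-(\ks-3\varepsilon)n}\norm\xi$. Its component orthogonal to $|0\rangle$ has norm at least $\delta e^{-2\varepsilon n}\norm\xi$. The ratio of the second bound to the first is $\delta e^{\kappa_0n}=R$. Hence the $y_t$ are linearly independent, and
\begin{equation}\label{eq:angle}
\norm{(\Id-P_j)|0\rangle}\ge\frac{R}{\sqrt{1+R^2}} .
\end{equation}

\subsection{The output of SRC}
At every bond $j'>j$, the space to the right has dimension at most $d^{b-1}\le p$, and $\phi$ has full Schmidt rank on it. By exact recovery \cite[Thm.~2]{SRC}, the sketched vectors span this space almost surely. Induction from the right gives $T_{j'}=\Id$ for all $j'>j$, and so $T_j=P_j$.

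Finally, contracting the first $j$ sites of $\phi$ with $\langle0\cdots0|$ leaves exactly $|0\rangle$. Lemma~\ref{lem:reduce} now gives
\[
\norm{\phi-\eta}\ge\norm{(\Id-P_j)\phi}\ge\norm{(\Id-P_j)|0\rangle},
\]
and \eqref{eq:angle} completes the proof. \hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:time}}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:examples}}

\emph{(a)} For a product state, take $O=\Id$. For an injective MPS, suppose first that $L\le k\le n-L$. Let $\Gamma_1,\Gamma_2$ be the maps of the two length-$L$ blocks adjacent to bond $k$, and put $\Gamma=\Gamma_1\otimes\Gamma_2$. Choose a unitary $U$ on the two virtual spaces that meet at bond $k$, such that
\[
U|1,1\rangle=\chi^{-1/2}\sum_a|a,a\rangle .
\]
Let $O$ equal $\Gamma U\Gamma^+$ on the range of $\Gamma$ and the identity on its orthogonal complement. Then $O$ acts on $2L$ sites, and $\norm{O^{\pm1}}\le\Lambda^2$. The MPS equals $\sqrt\chi\,O(\lambda\otimes\rho)$, where $\lambda$ and $\rho$ are its two halves with the virtual index at bond $k$ fixed to $1$.

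If $k<L$, start from the factorization at bond $L$. Write its left factor as a unitary on sites $1,\dots,L$ applied to a product state, and absorb this unitary into $O$. The case $k>n-L$ is symmetric.

\emph{(b)} Write the layer as $U_kU_0$, where $U_k$ is the gate on bond $k$, if there is one, and $U_0$ factorizes across bond $k$. The new operator is $U_k(U_0OU_0^\dagger)$. Conjugation by $U_0$ lengthens each interval by at most two sites, and $\norm{U_k^{\pm1}}_{k,\kappa}\le e^{2\kappa}$. The same estimates apply to the inverse.

\emph{(c)} We use a version of Araki's estimate \cite{Ara69}: for every Hamiltonian $G$ of range $q$ and every operator $X$,
\begin{equation}\label{eq:araki}
\norm{e^{zG}Xe^{-zG}}_{k,\kappa}\le M_0\norm X_{k,\kappa+2|z|},\qquad M_0=\exp\big(2e^{q(\kappa+2|z|)}\big).
\end{equation}
It suffices to prove this when $X$ acts on one nonempty interval $I\in\mathcal I_k$, of length $l$. The commutator $[G,X]$ has at most $l$ terms supported on $I$, and at most $2q$ further terms supported on larger intervals of length at most $l+q$. Each term has norm at most $2\norm X$. Define
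\[
(\mathcal Lu)(l)=2l\,u(l)+4q\,u(l+q),\qquad u_0(l)=e^{\kappa l}.
\]
The operator $\mathcal L$ preserves nonnegative nondecreasing functions. By induction, the $m$-fold commutator of $G$ with $X$ has $\norm\cdot_{k,\kappa}$-norm at most $(\mathcal L^mu_0)(l)\norm X$.

The positive function
\[
u_t(l)=\exp\big((\kappa+2t)l+2e^{q\kappa}(e^{2qt}-1)\big)
\]
solves $\partial_tu_t=\mathcal Lu_t$. Iterating the integral form of this equation and dropping the nonnegative remainder gives $\sum_mt^m\mathcal L^mu_0/m!\le u_t$. Setting $t=|z|$ proves \eqref{eq:araki}.

Now write $G=G_0+h$, where $h$ is the sum of the at most $q$ terms that cross bond $k$. The operator $F(t)=e^{tzG}e^{-tzG_0}$ satisfies
\[
F'=z\,(e^{tzG}he^{-tzG})F,\qquad(F^{-1})'=-z\,F^{-1}(e^{tzG}he^{-tzG}).
\]
By \eqref{eq:araki}, submultiplicativity, and Gr\"onwall's inequality,
\[
\norm{F(1)^{\pm1}}_{k,\kappa}\le M_1:=\exp\big(|z|\,M_0\,q\,e^{(q+1)(\kappa+2|z|)}\big).
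\]
Finally,
\[
e^{zG}O(\lambda\otimes\rho)=F(1)\,\big(e^{zG_0}Oe^{-zG_0}\big)\,e^{zG_0}(\lambda\otimes\rho),
\]
and $e^{zG_0}(\lambda\otimes\rho)$ factorizes across bond $k$. Applying \eqref{eq:araki} with $G_0$ to $O$ and $O^{-1}$ proves the claim with $M=M_0M_1$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:time}}
By Proposition~\ref{prop:examples}, the state $\phi$ is $(K,\kappa)$-local for every $\kappa>0$, with $K$ independent of $n$.

Choose the integer $l\ge0$ with $d^{2l}\le r<d^{2l+2}$. Factor $\phi$ at bond $j$, and keep only the terms $O_I$ with $|I|\le l$. Their sum acts on at most $l$ sites on each side of the bond, so it produces a state of Schmidt rank at most $d^{2l}$. Therefore $\tau_j(r)\le K^2e^{-\kappa l}$. When $\tau_j(r)>0$, this yields
\[
r\le d^2\big(K^2/\tau_j(r)\big)^{2\log d/\kappa}.
\]
Take $\theta=1-\varepsilon/4$, and choose $\kappa$ so large that $\ks/\kappa<\varepsilon/4$ and $2\log d/\kappa\le\varepsilon/2$. Then $r\,\tau_j(r)^{2\theta}\le C\tau_j(r)^{2-\varepsilon}$ for every $j$, and Theorem~\ref{thm:upper} gives the result. \hfill$\blacksquare$

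\end{document}
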